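# Predictive stochastic complexity with the MDL estimator for finite-state processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential code for finite-state sources is obtained by encoding each symbol with the machine that gives the minimum description length (MDL) of the preceding symbols. We prove Rissanen's conjecture that the expected length of this code is within a constant of that of the semi-predictive code. In fact, the supremum over all sample sizes of the absolute difference between the two lengths has finite expectation. The result holds at every parameter value, with no bound on the number of states and no knowledge of the initial state. Weinberger and Feder obtained a one-sided bound in the mean for an estimator with an enlarged penalty, and their theorem is recovered as a special case. We also obtain strong consistency of the MDL estimator, and show that the conjecture can fail if the machines are not listed by size.

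*AMS Subject Classification:* Primary 62B10, 94A29; secondary 62M05, 60J10.

*Key words:* Stochastic complexity; finite-state processes; MDL estimator; plug-in codes; random automata.

## 1. Introduction

This paper concerns sequential coding with finite-state (FS) models of unknown structure. In an FS model, a deterministic machine reads the data, and its current state determines the distribution of the next symbol. For a given machine, these distributions are easily learned by counting. The difficulty lies in choosing the machine, since there are roughly $q^{(\alpha-1)q}$ machines with $q$ states over $\alpha$ letters.

The MDL principle chooses the machine for which the description of the machine, followed by that of the data, is shortest. General results give the consistency of such rules for *almost every* parameter value (see Barron et al., 1998). The exceptional values matter. Csiszár and Shields (2000) showed that the MDL estimator of a Markov order is inconsistent for the uniform i.i.d. source, although the BIC estimator is consistent. Later work on penalized likelihood treats Markov orders (van Handel, 2011), context trees (Csiszár and Talata, 2006) and finite families of machines (Hutter and Sunehag, 2010). Dębowski (2020) estimates the number of states consistently by a different rule.

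Our main concern is the code length obtained when the estimated machine is used for prediction. Rissanen (1986) conjectured that selecting the MDL machine afresh before each symbol costs, on average, only $O(1)$ more than selecting it once from the whole string. Weinberger and Feder (1994, Theorem 1) proved this bound for a substitute estimator, which charges $\lambda\log(n+1)$ per state with $\lambda>2\alpha+1$. The asymptotic MDL charge has $\lambda=(\alpha-1)/2$. They assumed a known initial state for each machine and left the case of the MDL estimator open.

To our knowledge it has remained open. Optimal redundancy is attained by mixing over machines (Weinberger et al., 1994) and, for tree sources, by a special selection rule (Weinberger et al., 1995), but neither scheme predicts with the MDL machine. The general bounds of Poland and Hutter (2005) for MDL prediction concern countable classes and are exponential in the description length of the source. They do not give the required precision.

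In Section 3 we prove the conjecture, in a form that is two-sided and uniform in the sample size. The theorem covers every estimator that describes the data nearly as well as the true machine does. These include the minimizer of the two-part code length and the estimator of Weinberger and Feder.

Two obstacles arise. First, the earlier proof requires summable error probabilities. These cannot be expected of MDL, where one superfluous binary state wins as soon as a chi-square statistic exceeds $\log n+O(1)$. We show instead that the errors which do occur cost very little. Second, the description of a machine only just pays for the number of machines, so a union bound has no margin. We obtain a margin by showing that a large machine which fits the data must leave many edges unused. Its code length is then shared by very many other machines, and this is improbable. Section 4 shows that the Kraft inequality alone would not suffice.

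## 2. Stochastic complexity and the cost of describing a machine

Let $A$ be an alphabet of $\alpha\ge2$ letters. A *machine* consists of a finite set of states, an initial state, and a next-state function that assigns a target state to each *edge* $(s,a)$, $a\in A$. We discard unreachable states and identify machines that differ by a renaming of states. Let $\mathcal M_q$ be the set of machines with $q$ states, and let $N_q=|\mathcal M_q|\le q^{\alpha q}/(q-1)!$.

A *source* is a machine $F$ with $k$ states together with distributions $p(\cdot|z)$. It defines the process
$$P(x_1^n)=\prod_{i<n}p(x_{i+1}|z_i),$$
where $z_i$ is the state of $F$ after $x_1^i$. We assume that the chain $(z_i)$ is irreducible and that $F$ is minimal, so that distinct states generate distinct processes. Zero probabilities and periodicity are allowed. We write $E$ for expectation and $H_n=-n^{-1}E\log P(x_1^n)$.

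Logarithms are natural. The positive constants $c,C$ may change from line to line. They may depend on the source and on fixed parameters, but not on the sample size or on the machine under study.

For a machine $M$, let $s_i$ be its state after $x_1^i$. Let $\mu_n(s,a)$ count the times $i<n$ with $s_i=s$ and $x_{i+1}=a$, and put $\mu_n(s)=\sum_a\mu_n(s,a)$. Fix $\beta\in[1/2,1]$ and define
$$\hat\theta^M_n(a)=\frac{\mu_n(s_n,a)+\beta}{\mu_n(s_n)+\alpha\beta},\qquad Q_M(x_1^n)=\prod_{i<n}\hat\theta_i^M(x_{i+1}).\tag{1}$$
The value $\beta=1$ gives Laplace's estimator, and $\beta=1/2$ that of Krichevsky and Trofimov (1981). Given weights $w(M)\ge0$ with sum at most one, the *semi-predictive complexity* is
$$l_{\rm SP}(x_1^n)=\min_M\{-\log Q_M(x_1^n)-\log w(M)\}.\tag{2}$$
An *MDL estimator* is any minimizer in (2). The *predictive complexity* associated with an estimator $\hat F(i)$ based on $x_1^i$ is
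$$l_{\rm P}(x_1^n)=-\sum_{i<n}\log\hat\theta_i^{\hat F(i)}(x_{i+1}).\tag{3}$$

Rissanen lists the machines and gives the $j$th the weight $2^{-\log^*j-c_0}\le1/j$. Here $\log^*j$ is the sum of the positive iterated binary logarithms of $j$, and $c_0$ is the normalizing constant. Unlisted machines have weight zero.

Call a list *standard* if it is ordered by number of states and contains every irreducible aperiodic next-state function with at least one initial state. It may contain other machines as well. If a machine is repeated, only its first occurrence matters. Call the weights *regular* if
$$\sum_Mw(M)\le1,\qquad w(M)\le \frac{Ce^{q^{2/3}}}{N_q}\quad\text{for all } M\in\mathcal M_q,\ q\ge1.\tag{4}$$

To count machines we use their breadth-first representation (Almeida et al., 2007). Give the initial state the number 1. Scan the edges of states $1,2,\dots$ in alphabetical order, numbering states as they are discovered. The $q-1$ discovering edges form a spanning tree, and we call the other edges *free*. For a free edge $e=(s,a)$, let $h(e)\ge s$ be the number of states discovered when $e$ is scanned.

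The machines with a given tree correspond bijectively to the choices of a target in $\{1,\dots,h(e)\}$ for each free edge. Thus, for a uniformly random member of $\mathcal M_q$, these targets are independent and uniform given the tree.

**Lemma 1.** *Rissanen's weights for a standard list are regular.*

**Proof.** Deleting the last state of a tree on $q+1$ states gives a tree on $q$ states, and at most $\alpha q$ trees give the same result. On passing back to the larger tree, the product $\prod h(e)$ loses a factor $q$ and gains $\alpha$ factors $q+1$, while at most $\alpha q$ factors change from $q$ to $q+1$. Hence $N_{q+1}\le Cq^\alpha N_q$.

Next we show that a fraction at least $e^{-C\sqrt q\log q}$ of $\mathcal M_q$ is irreducible. Fix the tree. At each state other than 1, choose one outgoing edge, free if possible. If the chosen edges contain no cycle, then every state leads to state 1 and the machine is irreducible.

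The chosen tree edges contain no cycle. With probability at least $q^{-\sqrt q}$, all chosen free edges leaving states $s\le\sqrt q$ go to state 1. Expose the remaining chosen edges one at a time. When $i$ remain and no cycle has formed, their starting states are the roots of $i$ disjoint trees of already determined chosen edges. Expose the edge at the root of the smallest such tree, which has at most $q/i$ states. It avoids that tree with probability at least $\max\{1/q,\,1-\sqrt q/i\}$. The probability of no cycle is therefore at least
$$q^{-3\sqrt q}\prod_{2\sqrt q<i\le q}(1-\sqrt q/i)\ge e^{-C\sqrt q\log q}.$$

Finally, take an irreducible machine with $q-2$ states. Add a new initial state whose first letter leads to the old initial state and whose other letters are loops. Redirect to the new state one edge that entered the old initial state. The result is irreducible and aperiodic, and it determines the original machine.

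Since there are at most $q-1$ choices of initial state, a standard list contains at least $N_{q-2}e^{-C\sqrt q\log q}/q$ machines with $q-1$ states. All of them precede any $M\in\mathcal M_q$. Hence $w(M)\le e^{C\sqrt q\log q}/N_q$, which implies (4). □

We also need the usual estimate for $Q_M$. For a count vector $m=(m_a)$ with sum $|m|$, let $J(m)$ be the mean of $\prod_a\vartheta(a)^{m_a}$ under the Dirichlet$(\beta,\dots,\beta)$ law of $\vartheta$, and let $\hat J(m)$ be its maximum over $\vartheta$. Then
$$Q_M(x_1^n)=\prod_sJ(\mu_n(s,\cdot)),$$
and the empirical conditional entropy is given by $n\hat H(x_1^n|M)=-\sum_s\log\hat J(\mu_n(s,\cdot))$. By Stirling's formula, uniformly in $m$,
$$\log\frac{\hat J(m)}{J(m)}=(\alpha\beta-\tfrac12)\log(|m|+1)-(\beta-\tfrac12)\sum_a\log(m_a+1)+O(1).\tag{5}$$
In particular,
$$\hat J(m)\le C(|m|+1)^\alpha J(m),\qquad Q_F(x_1^n)\ge c(n+1)^{-\alpha k}P(x_1^n).\tag{6}$$
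If $p(\cdot|z)$ has $\alpha_z$ positive entries, put
$$d(z)=\alpha\beta-\tfrac12-(\beta-\tfrac12)\alpha_z\ge\tfrac12,\qquad d_F=\sum_zd(z).$$
Note that $d_F=(\alpha-1)k/2$ if $\beta=1/2$ or if all $p(a|z)$ are positive.

## 3. The main result

**Theorem 1.** *Let the weights be regular, for example Rissanen's weights for a standard list. Let $l_{\rm P}$ be defined with an MDL estimator, ties being broken in any way. Then, for every source with $w(F)>0$,*
$$E\Big[\sup_{n\ge1}\big|l_{\rm P}(x_1^n)-l_{\rm SP}(x_1^n)\big|\Big]<\infty,\tag{7}$$
*and*
$$\frac1nE\,l_{\rm P}(x_1^n)\le H_n+\frac{d_F\log n}{n}+O(n^{-1}).\tag{8}$$
*More generally, (7) and (8) hold for every estimator such that, with probability $1-O(n^{-3})$, the machine $M=\hat F(n)$ satisfies*
$$w(M)Q_M(x_1^n)\ge n^{-1/4}Q_F(x_1^n).\tag{9}$$
*The regular weights and the value of $\beta\in[1/2,1]$ in (9) need not be those used in (2) and (3).*

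An MDL estimator satisfies (9) as soon as $n^{-1/4}\le w(F)$. Since the list may contain every choice of initial state, the initial state of the source need not be known.

The proof rests on Lemmas 2 and 3. The first says that every serious competitor of $F$ soon becomes confined to a bounded set of states. The second identifies that set.

Put $R_M(n)=Q_M(x_1^n)/P(x_1^n)$. This is a nonnegative supermartingale, so by the maximal inequality
$$Y=\sup_{n\ge0}\sum_Mw(M)R_M(n)\quad\text{satisfies}\quad P\{Y>y\}\le1/y.$$
Fix $K\ge\alpha k+1$ and put $\varepsilon=1/(16\alpha(k+1))$. Call $M$ *competitive at time $n$* if
$$w(M)R_M(n)\ge n^{-K}.$$
By (6), for large $n$ every machine satisfying (9) is competitive.

For each $M$, the pairs $(s_i,z_i)$ form a finite Markov chain under $P$. Given $r$, let $\tau_M$ be the first time at which this chain is in a closed irreducible class of at most $r$ pairs, with $\tau_M=\infty$ if there is no such time.

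**Lemma 2.** *There is a constant $r\ge k$ such that, with probability $1-O(n^{-3})$, every machine that is competitive at time $n$ has $\tau_M\le n^\varepsilon$.*

Fix this $r$. Consider a machine with $\tau=\tau_M\le n^\varepsilon$, and let $\pi$ be the stationary law of the class that it enters. For a pair $v=(s,z)$ in the class, write $p(a|v)=p(a|z)$. Let $m(v,a)$ count the times $i\in[\tau,n)$ at which the pair is $v$ and $x_{i+1}=a$. Define
$$\Lambda_n=\sup n^{-1/2}\,|m(v,a)-n\pi(v)p(a|v)|,$$
the supremum being over all such machines, pairs and letters. The machine $F$ is included, since $\tau_F=0$. We have
$$P\Big\{\max_{2^j\le n<2^{j+1}}\Lambda_n>y\Big\}\le Ce^{-cy^2}.\tag{10}$$

To see this, note that all the machines concerned are in their classes at time $t=\lceil2^{(j+1)\varepsilon}\rceil$. View a class as a graph with vertices labelled by source states and edges labelled by letters. There are only finitely many such graphs and starting vertices. For each of them, the Poisson equation for a finite irreducible chain expresses the centred counts after time $t$ as a martingale with bounded increments plus a bounded term. The maximal form of Azuma's inequality gives (10), because the first $t$ steps change $\Lambda_n$ by $O(1)$.

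Let $B_n$ be the event that the conclusion of Lemma 2 holds, $Y\le n^3$, and $\Lambda_n^2\le C_0\log n$. Choose $C_0$ so that $P(B_n^c)=O(n^{-3})$. For large $n$, on $B_n$, the count $m(v,a)$ is of order $n$ if $p(a|v)>0$ and is zero otherwise. In particular, (5) gives
$$-\log Q_F(x_1^n)=n\hat H(x_1^n|F)+d_F\log n+O(1)\le-\log P(x_1^n)+d_F\log n+O(1).\tag{11}$$

Let $Z$ be the set of states of $M$ occurring in its class, and let $b=|Z|\le r$. For $s\in Z$, let $\nu_s$ and $m_s$ be the count vectors of $s$ over the times $[0,\tau)$ and $[\tau,n)$, respectively. Put
$$\sigma=\sum_{s\in Z}\ \sum_{a:\,m_s(a)=0}\nu_s(a).$$
Thus $\sigma$ counts early symbols that do not occur at the same state later on.

**Lemma 3.** *There is a constant $C_1$ such that, for large $n$, the following holds on $B_n$ for every competitive $M$. Distinct pairs in its class have distinct first coordinates, $b\ge k$, and*
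$$\frac{w(M)Q_M(x_1^n)}{Q_F(x_1^n)}\le CY(\tau+1)^{\alpha b}\,n^{-(b-k+\sigma)/2}\,e^{C_1\Lambda_n^2}.\tag{12}$$
*If $b=k$, then also*
$$\frac{Q_M(x_1^n)}{Q_F(x_1^n)}\le C(\tau+1)^{\alpha k}R_M(\tau).\tag{13}$$

**Proof of Theorem 1.** Let $G_n$ be the part of $B_n$ on which $Y\le n^{1/16}$ and $C_1\Lambda_n^2\le\frac1{16}\log n$. Let $n^*$ be the last time at which $G_n$ fails, increased if necessary to a sufficiently large constant. Lemma 2, the tail bound for $Y$, and (10) summed over $j$ give
$$P\{n^*\ge n\}=O(n^{-c}).\tag{14}$$
Suppose that $G_n$ holds and that $M$ satisfies (9). If $u=b-k+\sigma\ge1$, then $b\le u(k+1)$, so $\varepsilon\alpha b\le u/16$. The right-hand side of (12) is then at most
$$Cn^{1/8+u/16-u/2}\le Cn^{-5/16},$$
contradicting (9) for large $n$. Hence
$$b=k\ \text{ and }\ \sigma=0\quad\text{on } G_n,\text{ for every } M \text{ satisfying (9).}\tag{15}$$
We now compare each complexity with $-\log Q_F$.

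*The predictive complexity.* Write $l_{\rm P}(x_1^n)+\log Q_F(x_1^n)=\sum_{i<n}\xi_i$, where
$$\xi_n=\log\frac{\hat\theta_n^F(x_{n+1})}{\hat\theta_n^{\hat F(n)}(x_{n+1})},\qquad\bar\xi_n=E[\xi_n|x_1^n].$$
Put $p=p(\cdot|z_n)$ and $\phi(y)=y-1-\log y$. Then $\bar\xi_n=D(p\|\hat\theta_n^{\hat F(n)})-D(p\|\hat\theta_n^F)$, and the divergence can be written as
$$D(p\|\theta)=\sum_{p(a)=0}\theta(a)+\sum_{p(a)>0}p(a)\,\phi\big(\theta(a)/p(a)\big).\tag{16}$$
Near $y=1$ we have $\phi(y)=O((y-1)^2)$ and $\phi'(y)=O(|y-1|)$. There are three cases.

(a) Suppose that $B_n$ or (9) fails. This has probability $O(n^{-3})$, and we use the bound $|\xi_n|\le\log(2n+\alpha)$, which always holds.

(b) Suppose that $B_n$ and (9) hold but $G_n$ fails. This has probability $O(n^{-c})$. By (9) and (12), $\sigma=O(1)$. By Lemma 3, after time $\tau$ the current state of $\hat F(n)$ occurs only together with $z_n$. Both estimates are therefore within $O(\sqrt{\log n/n})$ of $p$, and both put mass $O(1/n)$ outside its support. By (16),
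$$|\bar\xi_n|+\xi_n^2=O(\log n/n).$$

(c) Suppose that $G_n$ and (9) hold. By (15), the count vectors behind the two estimates differ by at most $n^\varepsilon$ in each coordinate, and both vanish outside the support of $p$. The estimates thus differ by $O(n^{\varepsilon-1})$ on the support and by $O(n^{\varepsilon-2})$ outside it. By (16),
$$|\bar\xi_n|+\xi_n^2=O(n^{\varepsilon-3/2}\sqrt{\log n}).$$

These bounds use only the counts, so they hold whichever $\beta$ is used for prediction. Together they show that $\sum_n(E|\bar\xi_n|+E\xi_n^2)<\infty$. Doob's $L^2$ inequality for the martingale $\sum(\xi_i-\bar\xi_i)$ gives
$$E\sup_n|l_{\rm P}(x_1^n)+\log Q_F(x_1^n)|\le\sum_nE|\bar\xi_n|+2\Big(\sum_nE\xi_n^2\Big)^{1/2}<\infty.\tag{17}$$
Using (11) on $B_n$ and (6) on its complement, we obtain (8).

*The semi-predictive complexity.* Here we use the weights and the value of $\beta$ in (2). Let $M$ be a minimizer at a time $n>n^*$, and let $\tau=\tau_M$. By (15) and (13),
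$$w(F)\le\frac{w(M)Q_M(x_1^n)}{Q_F(x_1^n)}\le C(\tau+1)^{\alpha k}w(M)R_M(\tau).$$
If $\tau>n^*$, this makes $M$ competitive at time $\tau$, because $K\ge\alpha k+1$. But $G_\tau$ then holds and yields $\tau\le\tau^\varepsilon$, which is impossible. Hence $\tau\le n^*$, and
$$w(F)\le\frac{\max_Mw(M)Q_M(x_1^n)}{Q_F(x_1^n)}\le C(n^*+1)^{\alpha k}Y.\tag{18}$$
For $n\le n^*$, (18) follows directly from (6). By (14) and the tail bound for $Y$, both $\log n^*$ and $\log^+Y$ are integrable. Thus
$$E\sup_n|l_{\rm SP}(x_1^n)+\log Q_F(x_1^n)|<\infty,$$
which together with (17) proves (7). □

**Proof of Lemma 2.** We first show that the estimates of a competitive machine stay close to the finite set $\Theta$ of vectors $p(\cdot|z)$. This step uses the affinity argument of Barron and Cover (1991). With Euclidean distance, put
$$\Delta_M=\sum_{i<n}\operatorname{dist}(\hat\theta_i^M,\Theta)^2,\qquad\rho_i=\sum_a\sqrt{\hat\theta_i^M(a)\,p(a|z_i)}.$$
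The variable $\sqrt{R_M(n)}/\prod_{i<n}\rho_i$ has mean one, and $1-\rho_i\ge\frac18\operatorname{dist}(\hat\theta_i^M,\Theta)^2$. A competitive machine has $R_M(n)\ge n^{-K}$, so
$$P\{M\text{ is competitive},\ \Delta_M>8y\}\le n^{K/2}e^{-y}.$$
For $M\in\mathcal M_q$ take $y=\alpha q\log q+q+(K+3)\log n$, and sum over all machines. With probability $1-O(n^{-3})$, every competitive machine satisfies
$$\Delta_M\le C_2(q\log q+\log n),\tag{19}$$
where $q$ is its number of states and $C_2$ is a constant.

Next, we represent $Q_M$ by a standard device for Markov chains (see Billingsley, 1961). Independently for each state $s$, draw $\vartheta_s$ from the Dirichlet law and then an infinite *stack* of i.i.d. letters with law $\vartheta_s$. At each visit to $s$, emit the next letter of its stack. The output has law $Q_M$. We write $\Pr$ and $\mathbb E$ for probability and expectation in this construction.

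Let $\hat\vartheta_{s,j}$ be the estimate (1) computed from the first $j$ letters of the stack, and put
$$\delta_s(t)=\sum_{j<t}\operatorname{dist}(\hat\vartheta_{s,j},\Theta)^2.$$
The functions $\delta_s$ are independent and nondecreasing, and $\Delta_M=\sum_s\delta_s(\mu_n(s))$.

Put $\gamma=\varepsilon/40$. Machines with more than $n^\gamma$ states are excluded by the following lemma, which is proved in the Appendix.

**Lemma 4.** *With probability $1-O(n^{-3})$, no machine with $q>n^\gamma$ states is competitive at time $n$ and satisfies (19).*

Consider now the machines with $q\le n^\gamma$, and let $T=\lceil n^{\varepsilon/2}\rceil$. For large $n$, (19) implies $\Delta_M\le\sqrt T$. We claim that
$$\Pr\{\delta_s(T)\le\sqrt T\}\le CT^{-1/8}.\tag{20}$$
Since $\hat\vartheta_{s,j}$ is a posterior mean, its mean squared error is at most that of the empirical frequencies, hence at most $1/j$. By Markov's inequality,
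$$\sum_{T/2\le j<T}\|\hat\vartheta_{s,j}-\vartheta_s\|^2\le\sqrt T$$
except with probability $CT^{-1/2}$. If also $\delta_s(T)\le\sqrt T$, the triangle inequality gives $\operatorname{dist}(\vartheta_s,\Theta)\le CT^{-1/4}$. A coordinate of $\vartheta_s$ has density at most $C(y(1-y))^{-1/2}$, so this last event has probability at most $CT^{-1/8}$. This proves (20).

Let $g=\lceil(K+3)/\gamma\rceil$. Let $\mathcal E_M$ be the set of strings for which $\Delta_M\le\sqrt T$ and at least $g$ states have $\mu_n(s)\ge T$. By (20) and independence, for large $n$,
$$Q_M(\mathcal E_M)\le(CqT^{-1/8})^g\le n^{-\gamma g}\le n^{-K-3}.$$
When $M$ is competitive, $P(x_1^n)\le n^Kw(M)Q_M(x_1^n)$. Summing over $M$, we conclude that, with probability $1-O(n^{-3})$, every competitive machine has at most $n^\gamma$ states, and fewer than $g$ of them are visited at least $T$ times.

Take $r=kg$, $t=\lfloor n^\varepsilon\rfloor-r$ and $T'=\lceil n^{3\varepsilon/4}\rceil$. Fix a machine with $q\le n^\gamma$ and pairs $v,v'$ joined by a path of positive probability and length at most $r$. Consider every $r$th visit to $v$. Given the past, each is followed by that path with probability at least $p_{\min}^r$, where $p_{\min}$ is the least positive value of $p(a|z)$.

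Since $T=o(T')$, a binomial tail bound applies. The probability that $v$ is visited at least $T'$ times before time $t$, while $v'$ is visited fewer than $T$ times before time $t+r$, is at most $e^{-cT'}$. There are $\exp(O(n^\gamma\log n))$ triples $(M,v,v')$, so with probability $1-O(n^{-3})$ this happens for none of them.

Outside the exceptional events, let $M$ be competitive. Some pair $v$ is visited at least $t/(kq)\ge T'$ times before time $t$. If at least $r$ pairs were reachable from $v$, then at least $r$ would be reachable within $r$ steps. These involve at least $g$ states of $M$, each visited at least $T$ times, a contradiction.

Hence fewer than $r$ pairs are reachable from $v$. All of them are reachable within $r$ steps, and so all are visited by time $n^\varepsilon$. They include a closed irreducible class, and therefore $\tau_M\le n^\varepsilon$. □

**Proof of Lemma 3.** Let $\nu$ and $m\ne0$ be count vectors. Obtain $\nu'$ from $\nu$ by setting to zero the coordinates where $m$ vanishes, and put $j=|\nu|-|\nu'|$. The product form (1) gives
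$$\frac{J(\nu+m)}{J(\nu)}=\frac{J(\nu'+m)}{J(\nu')}\prod_{i=0}^{j-1}\frac{|\nu'|+i+\alpha\beta}{|\nu'|+|m|+i+\alpha\beta}.$$
Since $J(\nu'+m)\le\hat J(\nu')J(m)$, (6) bounds this by
$$C(|\nu|+1)^\alpha\Big(\frac{|\nu|+\alpha}{|m|}\Big)^{j}J(m).$$
Apply this at each $s\in Z$, where $|\nu_s|\le\tau\le n^\varepsilon$ and $|m_s|\ge cn$. For large $n$,
$$Q_M(x_1^n)\le C\,Q_M(x_1^\tau)(\tau+1)^{\alpha b}n^{-\sigma/2}\prod_{s\in Z}J(m_s).\tag{21}$$
Let $P'=P(x_1^n)/P(x_1^\tau)=\prod_{v,a}p(a|v)^{m(v,a)}$. Bounding the divergence by the chi-square distance at each pair gives
$$\prod_v\hat J(m(v,\cdot))\le P'e^{C_1\Lambda_n^2}.\tag{22}$$

Suppose that the class contains pairs $(s,z)$ and $(s,z')$ with $p(\cdot|z)\ne p(\cdot|z')$. Their counts are of order $n$ and are pooled in $m_s$. Strict concavity of the entropy then gives
$$\prod_s\hat J(m_s)\le e^{-cn}\prod_v\hat J(m(v,\cdot)).$$
The constant is uniform because there are finitely many labelled classes and ways of pooling. By (21) and (22), $w(M)R_M(n)\le Yn^Ce^{-cn}$, so $M$ is not competitive.

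Thus pairs $(s,z)$ and $(s,z')$ in the class have the same next-symbol distribution. Their successors under a letter of positive probability lie in the class and again share their first coordinate. By induction, $z$ and $z'$ generate the same process, so $z=z'$.

The class therefore has exactly $b$ pairs. Every source state occurs in it, by irreducibility. Hence $b\ge k$, and the sum of $d(z)$ over its pairs is at least $d_F+(b-k)/2$. By (5) and (22),
$$\prod_sJ(m_s)\le CP'e^{C_1\Lambda_n^2}n^{-d_F-(b-k)/2}.$$
Together with (21), (11) and $w(M)R_M(\tau)\le Y$, this proves (12).

If $b=k$, the vectors $m_s$ are the count vectors of $F$ over $[\tau,n)$. Since $J$ depends only on counts, we may compute $Q_F(x_1^n)$ by adding the first $\tau$ symbols last, each at its own state. The symbol $x_{i+1}$, $i<\tau$, then contributes a factor $p(x_{i+1}|z_i)(1+O(\sqrt{\log n/n}))$. As $\tau\le n^\varepsilon$, for large $n$ we obtain
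$$Q_F(x_1^n)\ge\tfrac12P(x_1^\tau)\prod_sJ(m_s).$$
With (21), this proves (13). □

We record two consequences.

**Corollary 1.** *In Theorem 1, suppose that all $p(a|z)$ are positive and that only irreducible machines have positive weight. Then, almost surely, the MDL estimator eventually has the next-state function of $F$, up to a renaming of states. The probability of an error at some time after $n$ is $O(n^{-c})$.*

**Proof.** Let $n>n^*$. The set $Z$ is closed under all letters, so it is the whole state set of $\hat F(n)$. By Lemma 3 and (15), the class defines a bijection from $Z$ to the states of $F$ that respects all transitions. Now apply (14). □

**Corollary 2.** *For a source with $w(F)>0$, the conclusions (7) and (8) also hold if $\hat F(n)$ minimizes either of the following criteria over a class containing $F$, where $q$ is the number of states of $M$:*

(i) $n\hat H(x_1^n|M)+\frac{(\alpha-1)q}{2}\log(n+1)-\log w(M)$;

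(ii) $n\hat H(x_1^n|M)+\lambda q\log(n+1)$, *with $\lambda>\alpha-1$.*

**Proof.** We verify (9) on $B_n$, with $\beta=1/2$. By (5) and concavity,
$$-\log Q_M(x_1^n)\le n\hat H(x_1^n|M)+\tfrac{\alpha-1}{2}q\log(1+n/q)+Cq.\tag{23}$$

(i) Since $(n+1)/(1+n/q)\ge\max\{1,\min(q,n)/2\}$, for large $n$ the last two terms of (23) are at most $\frac{\alpha-1}2q\log(n+1)+O(1)$, uniformly in $q$. Comparing the minimizer $M$ with $F$ and using (11), we get $w(M)Q_M\ge cQ_F$.

(ii) Use the regular weights $w(M)=2^{-q}/N_q$ in (9). For large $n$, the minimizer $M$ has $q\le n$. By (23) and comparison with $F$,
$$-\log\big(w(M)Q_M(x_1^n)\big)\le n\hat H(x_1^n|F)+\psi(q),$$
where
$$\psi(q)=\tfrac{\alpha-1}2q\log(nq)+Cq-\lambda(q-k)\log(n+1).$$
For large $n$, $\psi$ decreases on $[1,n]$. Since $\psi(1)=O(\log n)$, the minimizer is competitive for a suitable $K$, and Lemma 3 gives $q\ge k$. Thus $\psi(q)\le\psi(k)=d_F\log n+O(1)$, and (9) follows from (11). □

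Theorem 1 of Weinberger and Feder (1994) follows from the case $\lambda>2\alpha+1$ of (ii).

## 4. Discussion

The predictive code defines a process $U(x_1^n)=e^{-l_{\rm P}(x_1^n)}$ that uses a single machine at each step. The proof of (17) shows that $U/Q_F$ converges almost surely to a finite positive limit. A gambler who always follows the MDL machine therefore has, in the limit, a positive multiple of the wealth of one who knows $F$ and estimates only its parameters.

Corollary 1 includes the uniform i.i.d. source, for which MDL fails to estimate a Markov order. In the example of Csiszár and Shields (2000), very large models have short descriptions and escape the cost of parameters by not revisiting states. Listing all machines by size makes such models expensive. The next result adapts their idea to show that the second condition in (4) cannot be dropped.

**Theorem 2.** *Let $\alpha\ge4$ and let the source be uniform i.i.d. There is a list of machines for which Rissanen's weights and any MDL estimator give $E[l_{\rm P}(x_1^n)-l_{\rm SP}(x_1^n)]\ge cn$ for all large $n$.*

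**Proof.** Let $O_q$ be the machine that counts time modulo $q$, so that $F=O_1$. Put $O_q$ at position $2q$, and fill the odd positions with a standard list.

We claim that, with probability tending to one, $R_{O_q}(n)\le n^{-6/5}$ for all $q\le n/2$. First take $q<\log^2n$. By Hoeffding's inequality and a union bound, with probability tending to one the count vector $m$ of every state of these machines satisfies
$$\min_am_a\ge|m|/(2\alpha),\qquad \hat J(m)\le n^{1/4}\alpha^{-|m|}.$$
By (5), each state then contributes a factor at most $Cn^{1/4}(n/q)^{-3/2}\le n^{-6/5}$ to $R_{O_q}(n)$.

For $\log^2n\le q\le n/2$, the states see independent samples of at least two letters each. Hence $E\sqrt{R_{O_q}(n)}\le\rho^q$, where $\rho<1$ is the affinity between the Dirichlet mixture and the uniform law on strings of length two. Markov's inequality, summed over $q$, completes the proof of the claim.

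By (18), applied to the odd positions, their largest value of $w(M)R_M(n)$ is at most $R_{O_1}(n)$ times an almost surely finite random variable. On the other hand, $R_{O_q}(n)=1$ for $q\ge n$, and the weight of position $2n$ is $n^{-1-o(1)}$. Later positions have smaller weights. So, with probability tending to one, the selected machine is $O_q$ for some $n/2<q\le n$.

The current state of this machine has been visited exactly once before. Its prediction therefore has a fixed positive divergence from the uniform law. The conditional excess loss is always nonnegative, so $E\,l_{\rm P}\ge n\log\alpha+cn$ for large $n$. By (6), $l_{\rm SP}\le n\log\alpha+O(\log n)$. □

The constants in Theorem 1 depend on the source, and we give no efficient way of minimizing (2). Weinberger and Feder also raise their question for the asymptotic criterion obtained by deleting $-\log w(M)$ from Corollary 2(i). Our proof uses the cost of describing the machine in an essential way, and we make no claim about that criterion.

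## Appendix

**Proof of Lemma 4.** Fix $q>n^\gamma$, with $n$ large. By (4), a competitive $M\in\mathcal M_q$ satisfying (19) has
$$R_M(n)\ge N_qe^{-2q^{2/3}},\qquad\Delta_M\le C_3\,q\log q,\tag{A.1}$$
for a constant $C_3$. We bound the probability that (A.1) holds for some $M\in\mathcal M_q$.

*Step 1: most machines contain many corridors.* Fix a breadth-first tree. A *candidate* is a triple of states $(s,s',s'')$ such that $s$ is the parent of $s'$, $s'$ is the parent of $s''$, $s'>q/(4\alpha)$, and $s''$ has a free outgoing edge.

At most $q/2$ states have no free outgoing edge, and at most $q/4$ have a parent numbered at most $q/(4\alpha)$. There are thus at least $q/4-1$ candidates. Each state belongs to at most $1+\alpha+\alpha^2$ of them, so we can choose $cq$ disjoint candidates, depending only on the tree.

Call a chosen candidate a *corridor* if no free edge enters $s'$ or $s''$. Its *exit* is the first free edge leaving $s''$.

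In a uniformly random machine with this tree, each free edge enters $\{s',s''\}$ with probability at most $8\alpha/q$. So each chosen candidate is a corridor with probability at least $(1-8\alpha/q)^{\alpha q}\ge c$. Changing one target changes the number of corridors by at most one. By the bounded differences inequality (McDiarmid, 1989), there is a constant $c_1>0$ such that all but a fraction $e^{-cq}$ of $\mathcal M_q$ have at least $c_1q$ corridors.

*Step 2: many unused exits are improbable.* Let $u=\lceil q^{3/4}\rceil$. Suppose that $M$ satisfies (A.1) and that $x_1^n$ leaves at least $u$ of its exits unused. Each exit has at least two admissible targets, and redirecting unused edges does not change $R_M(n)$. Hence
$$\frac1{N_q}\sum_{M'\in\mathcal M_q}R_{M'}(n)\ge2^ue^{-2q^{2/3}}.$$
The left-hand side has expectation at most one. The probability that such an $M$ exists is therefore at most
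$$e^{2q^{2/3}}2^{-u}.\tag{A.2}$$

*Step 3: using nearly all exits makes $\Delta_M$ too large.* Let $\mathcal D_M$ be the set of strings that leave fewer than $u$ exits of $M$ unused and have $\Delta_M\le C_3q\log q$. We show that, if $M$ has at least $c_1q$ corridors, then
$$Q_M(\mathcal D_M)\le e^{-cq^{4/5}}.\tag{A.3}$$

Use the stack representation. In a corridor $(s,s',s'')$, let $a$ be the letter leading from $s'$ to $s''$, and let $a'$ be the letter of the exit. Let $I$ be the position of the first $a'$ in the stack of $s''$. Let $V$ be the position of the $I$th $a$ in the stack of $s'$.

Neither $s'$ nor $s''$ is the initial state, and each has only one incoming edge. Thus, if the exit is used,
$$\mu_n(s'')\ge I\qquad\text{and}\qquad\mu_n(s)\ge\mu_n(s')\ge V.$$
Put $L=\lfloor q^{1/10}\rfloor$ and $W=\min\{\delta_s(V),L\}$. The corridors are disjoint, so their variables $W$ are independent. On $\mathcal D_M$,
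$$\sum_{\text{corridors}}W\le\Delta_M+uL\le Cq\log q.\tag{A.4}$$

We now bound $\mathbb EW$ from below. Given the vectors $\vartheta$, the variable $V$ is geometric with success probability $\vartheta_{s'}(a)\vartheta_{s''}(a')$. The two factors are independent. Since $\beta\le1$, each has a density bounded below by a positive constant on $(0,1/2)$. For $t\ge8$, therefore,
$$\Pr\{V>t\}\ge\tfrac14\Pr\{\vartheta_{s'}(a)\vartheta_{s''}(a')\le1/t\}\ge c\int_{2/t}^{1/2}\frac{dy}{ty}\ge\frac{c\log t}{t}.$$
Summing over $t<L$ gives $\mathbb E\min\{V,L\}\ge c\log^2q$.

By the law of large numbers, $\delta_s(t)/t\to\operatorname{dist}(\vartheta_s,\Theta)^2$, which is positive almost surely. Hence there are constants $c_2\in(0,1)$ and $t_0$ such that, with probability at least $1/2$, we have $\delta_s(t)\ge c_2(t-t_0)$ for all $t$. This event depends only on the stack of $s$, so it is independent of $V$. Consequently, for large $q$,
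$$\mathbb EW\ge\tfrac{c_2}{2}\big(\mathbb E\min\{V,L\}-t_0\big)\ge c\log^2q.$$

The sum in (A.4) thus has mean at least $cq\log^2q$, and on $\mathcal D_M$ it is less than half its mean. It has at most $q$ independent terms, each in $[0,L]$. Hoeffding's inequality bounds the probability of this by $e^{-cq/L^2}$, which proves (A.3).

*Step 4: summation.* Under (A.1), $P(x_1^n)\le e^{2q^{2/3}}Q_M(x_1^n)/N_q$. By Step 1 and (A.3), the probability that some $M\in\mathcal M_q$ satisfies (A.1) with fewer than $u$ unused exits is at most
$$\frac{e^{2q^{2/3}}}{N_q}\sum_{M\in\mathcal M_q}Q_M(\mathcal D_M)\le e^{2q^{2/3}}\big(e^{-cq}+e^{-cq^{4/5}}\big).$$
Adding (A.2) gives a bound $e^{-cq^{3/4}}$. Its sum over $q>n^\gamma$ is $O(n^{-3})$. □
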